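\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cQ}{\mathcal{Q}}

\begin{document}

\title{How Often Must a Data Market Platform Change Its Prices?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the asymptotic trade-off between profit and the frequency of price changes for a data platform whose stock attracts its providers. We use the model of Bo, Yang and Huang with capped bids, a large market size $n$, and any number of datasets. Provider intensities are smooth and increasing, and all sustainable stocks are approximately reachable. We also assume that the fluid dynamics settle under fixed prices, which is automatic for one or two datasets and for symmetric cross effects. With $2\theta/\log n$ revisions of the bid vector per unit time, where $\theta>0$, the optimal long-run profit per unit of market size converges to an explicit limit. It is the largest mean profit of a mixture of steady states whose mean instability exponent is at most $\theta$. No concavity is required. We also treat discounting at rate $\rho$ for one dataset with strongly convex payments, started at a nondegenerate optimal stock with exponent $\kappa$. If $\kappa<\rho/2$, a fixed bid has bounded loss. If $\kappa>\rho/2$, the least loss with $k$ revisions is $n^{(1-\rho/(2\kappa))^{k+1}+o(1)}$.
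\end{abstract}

\section{Introduction}

A data platform has to keep buying, because its records lose value with age. It also benefits from a feedback loop, since a larger database attracts more providers. An optimal bid therefore responds to every movement of the stock. Published compensation schedules, however, are costly to revise. This raises the question of how much of the profit from dynamic pricing survives when revisions are rare.

For conventional goods and services, almost all of it survives in a large market. \cite{GV94} prove that a fixed price is asymptotically optimal for selling an inventory, and \cite{PT00} do so for network services. \cite{BES22} give uniform guarantees for static pricing of reusable resources. \cite{KR18} and \cite{BMZ23} identify the lower-order gains from a second price level. Policies with few price changes are studied by \cite{FG95} and \cite{CJD16}, and \cite{Z26} quantifies the cost of holding actions fixed over short intervals.

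\cite{BYH26} formulate the pricing problem of a two-sided data platform with stock-dependent arrivals. They prove that its HJB equation is well posed, verify a continuously adjusted feedback policy, and compute this policy numerically. They do not quantify what continuous adjustment is worth. In their model the answer can differ sharply from the conventional one. Where provider arrivals have elasticity above one, a steady state is unstable under the bid that sustains it, like the critical mass of \cite{R74}. Storage costs can make such a tipping point the most profitable stock. No fixed bid keeps the platform there.

This paper finds the exact first-order value of a given frequency of repricing. We allow $d\geq1$ datasets that attract each other's providers. Let $\cE$ be the set of sustainable stocks and $\Pi(x)$ the steady-state profit at $x\in\cE$. Let $\kappa(x)$ be the leading eigenvalue of the fixed-price dynamics linearized at $x$. Denote by $V_n(r)$ the best long-run profit, per unit of market size $n$, with at most $r$ revisions per unit time. Under the smoothness, monotonicity, reachability and convergence conditions of Assumption \ref{ass}, Theorem \ref{thm:main} states that, for every $\theta>0$,
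\begin{equation}\label{eq:intro}
\lim_{n\to\infty}V_n\Big(\frac{2\theta}{\log n}\Big)=\max\Big\{\int\Pi\,d\pi:\ \pi\in\mathcal P(\cE),\ \int\kappa^+d\pi\leq\theta\Big\}.
\end{equation}
Thus a nonconcave switching problem in $d$ dimensions reduces to a static program. The steady states may be degenerate or non-isolated. For one dataset with convex payments and a unique best stock $x^*$ with $\kappa(x^*)>0$, the threshold frequency for asymptotic optimality is exactly $2\kappa(x^*)/\log n$. Theorem \ref{thm:disc} returns to the discounted criterion of \cite{BYH26}. For one dataset started at a nondegenerate optimal stock (Assumption \ref{ass2}), it gives the loss exponent for each fixed number of revisions, with a transition at $\kappa=\rho/2$.

The closest result that we know is due to \cite{ABB18}. They control a small-noise diffusion with finitely many hyperbolic equilibria at a quadratic cost. In their critical regime an equilibrium is penalized by the sum of its unstable eigenvalues. Data-rate theorems such as that of \cite{NE04} also involve all unstable modes. Here the scarce resource is the number of decisions, and only the leading eigenvalue matters.

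The construction behind \eqref{eq:intro} uses the classical fact that noise of size $n^{-1/2}$ needs time about $\log n/(2\kappa)$ to leave an unstable point \citep{K81}. The harder half is to show that no policy does better. Local exit estimates do not suffice, because a noisy trajectory may visit many unstable points without any intervention \citep{B11}. We compare the platform with a shadow copy that receives a tiny additional inflow. The two processes have almost the same law and are ordered, so they must remain close. Yet their difference grows at rate $\kappa$, which limits the instability that one revision can pay for. Related uses of order appear in work on synchronization by noise \citep{FGS17}, and perturbations that are small in law are used by \cite{C19} to bound fluctuations.

Section \ref{sec:model} sets up the model. Section \ref{sec:upper} bounds the profit of every policy, and Section \ref{sec:frontier} constructs matching policies. Section \ref{sec:disc} treats the discounted problem. Section \ref{sec:example} gives an example in closed form.

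\section{Problem Formulation}\label{sec:model}

We work on a filtered probability space $(\Omega,\mathcal F,\mathbb F,\mathbb P)$ with the usual conditions. It carries a $d$-dimensional $\mathbb F$-Brownian motion $W$ and independent $\mathbb F$-Poisson random measures $\mathcal N_i$ on $\R_+^3$ with compensators $dt\,\nu_i(dy)\,dz$, for $1\leq i\leq d$. The volume of dataset $i$ is $nX^i_t$. The initial state $X_0=x_0$ does not depend on $n$. The positive constants $c,C$ may change from line to line, but do not depend on $n$ or on the policy.

$\bullet$ \textbf{Data acquisition:} Providers of type $i$ arrive at rate $n\lambda_i(X_{t-})$ with batches of law $\nu_i$. Units are chosen so that the mean batch is one. A bid $p_i\in[0,\bar p_i]$ per unit is accepted with probability $s_i=\mu_i^{\rm dp}(p_i)$. The privacy distribution function $\mu_i^{\rm dp}$ is continuous and strictly increasing on $[0,\bar p_i]$, and vanishes at zero. We identify the bid vector with $s\in\cS:=\prod_i[0,\bar s_i]$, where $\bar s_i=\mu_i^{\rm dp}(\bar p_i)>0$. The stock follows
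\begin{equation}\label{eq:state}
dX^i_t=-\delta_iX^i_t\,dt+\frac{\sigma_i}{\sqrt n}\,dW^i_t+\frac1n\int_{\R_+^2}y\,{\bf1}_{\{z\leq ns^i_t\lambda_i(X_{t-})\}}\,\mathcal N_i(dt,dy,dz).
\end{equation}
The expected payment to an arriving provider is $\Gamma_i(s_i):=s_i\,(\mu_i^{\rm dp})^{-1}(s_i)$.

$\bullet$ \textbf{Data monetization:} Consumers arrive at rate $n\lambda^{\rm c}(X_t)$ and buy at price $q$ with probability $1-\mu^{\rm c}(q/g(X_t))$. The operating cost is $n\Phi(X_t)$. Sales do not affect the stock, so we optimize $q$ pointwise. The running profit per unit of market size is then
\[
F(x,s):=R(x)-\sum_{i}\lambda_i(x)\Gamma_i(s_i),\qquad R(x):=\lambda^{\rm c}(x)g(x)\sup_{u\geq0}u(1-\mu^{\rm c}(u))-\Phi(x).
\]
For $d=n=1$ this is the model of \cite{BYH26} with a cap on the bid.

The mean drift is $b_i(x,s):=s_i\lambda_i(x)-\delta_ix_i$. Let $A(x,s):=D_xb(x,s)$, and let $\kappa(x,s)$ be the largest real part of an eigenvalue of $A(x,s)$. A stock $x$ is at rest under the bid $\hat s_i(x):=\delta_ix_i/\lambda_i(x)$. Define
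\[
\cE:=\{x:\hat s(x)\in\cS\},\qquad \cE^\circ:=\{x:0<\hat s_i(x)<\bar s_i\text{ for all }i\}.
\]
For $x\in\cE$ put $\Pi(x):=F(x,\hat s(x))$ and $\kappa(x):=\kappa(x,\hat s(x))$. We call $\kappa^+=\max\{\kappa,0\}$ the instability exponent. For $d=1$ we have $\kappa(x)=\delta(x\lambda'(x)/\lambda(x)-1)$.

The following conditions are in force throughout.

\begin{assumption}\label{ass}
\begin{enumerate}\renewcommand{\labelenumi}{\rm(\roman{enumi})}
\item $\delta_i,\sigma_i>0$, each $\nu_i$ has finite moments of all orders, and $R$ is continuous with polynomial growth.
\item Each $\lambda_i$ is $C^2$, is bounded together with its first two derivatives, and has a positive infimum. Moreover, $\partial_j\lambda_i\geq0$ for all $i,j$, with strict inequality on $\cE$ when $i\neq j$.
\item The set $\cE^\circ$ is connected and dense in $\cE$.
\item For every $s\in\cS$, every solution of $\dot x=b(x,s)$ satisfies $b(x_t,s)\to0$ as $t\to\infty$.
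\end{enumerate}
\end{assumption}

\begin{remark}
Condition (iii) ensures that the platform can approach any sustainable stock from an empty database. Condition (iv) follows from (ii) when $d\leq2$. Indeed, forward trajectories are bounded, and bounded trajectories of scalar or planar cooperative systems converge \citep[Chapter 3]{S95}.

Condition (iv) also holds for every $d$ when cross effects are symmetric, so that $\lambda=\nabla\Lambda$ for some $\Lambda$. Along a trajectory, $\Lambda(x)-\sum_{i:s_i>0}\delta_ix_i^2/(2s_i)$ is bounded. Its derivative is $\sum_{i:s_i>0}b_i^2/s_i$ plus an exponentially decaying term. Hence $t\mapsto b(x_t,s)$ is square integrable and Lipschitz, so it tends to zero.
\end{remark}

Let $\mathcal U$ be the set of predictable $\cS$-valued policies. The jump rates are bounded, so \eqref{eq:state} can be solved pathwise from one Poisson point to the next. A \emph{revision policy} equals an $\mathcal F_{\tau_j}$-measurable vector on each interval $(\tau_j,\tau_{j+1}]$, where $0=\tau_0\leq\tau_1\leq\cdots$ are stopping times increasing to infinity. Let $N_T:=\#\{j\geq1:\tau_j\leq T\}$. A revision counts once, however many bids it changes. Define
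\[
\bar J_n(s):=\limsup_{T\to\infty}\frac1T\E\int_0^TF(X_t,s_t)\,dt,\qquad
V_n(r):=\sup\Big\{\bar J_n(s):\limsup_{T\to\infty}\frac{\E N_T}{T}\leq r\Big\},
\]
where the supremum is over revision policies. We write $V_n(\infty)$ for the supremum over $\mathcal U$. The static program is
\begin{equation}\label{eq:static}
\cV(\theta):=\max\Big\{\int\Pi\,d\pi:\ \pi\in\mathcal P(\cE),\ \int\kappa^+d\pi\leq\theta\Big\},\qquad\theta\geq0.
\end{equation}
It is feasible because $\kappa(0)<0$, and the maximum is attained because $\cE$ is compact. The function $\cV$ is concave and nondecreasing. An optimizer corresponds to a boundary point of the planar convex hull of $(\kappa^+,\Pi)(\cE)$, so two atoms suffice.

Let $\cL_n$ be the generator of \eqref{eq:state} under a bid $s$. Taylor's formula gives
\begin{equation}\label{eq:gen}
|\cL_nf(x,s)-b(x,s)\cdot\nabla f(x)|\leq C\|D^2f\|_\infty/n.
\end{equation}

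\begin{lemma}\label{lem:mom}
Under every policy, $X^i_t=e^{-\delta_it}X^i_0+B^i_t+I^i_t$, where $0\leq B^i_t\leq\|\lambda_i\|_\infty/\delta_i$ and $\E|I^i_t|^m\leq C_mn^{-m/2}$ for all $t\geq0$ and $m\geq2$. The same holds conditionally when time is restarted at a finite stopping time.
\end{lemma}

\begin{proof}
Take $B^i_t=\int_0^te^{-\delta_i(t-u)}s^i_u\lambda_i(X_u)\,du$. Then $I^i_t$ is the integral of $e^{-\delta_i(t-u)}$ against the martingale part of \eqref{eq:state}. Its predictable quadratic variation is at most $C/n$. The expected sum of the $m$-th powers of its jumps is at most $C_mn^{1-m}$. Kunita's inequality \citep[Theorem 4.4.23]{A09} therefore bounds $\E|I_t^i|^m$ by $C_m(n^{-m/2}+n^{1-m})$.
\end{proof}

\section{Upper Bound on the Profit}\label{sec:upper}

In this section $r_n\log n\to2\theta\in[0,\infty)$. For each $n$, fix a revision policy of rate at most $r_n$. Choose a horizon $T_n\geq n$ such that
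\begin{equation}\label{eq:horizon}
\frac{\E N_{T_n}}{T_n}\leq r_n+\frac1n,\qquad\int F\,d\pi_n\geq\bar J_n(s)-\frac1n,
\end{equation}
where $\pi_n:=T_n^{-1}\int_0^{T_n}\mathbb P((X_t,s_t)\in\cdot)\,dt$. By Lemma \ref{lem:mom}, each moment of $\pi_n$ is bounded in $n$. Let $\pi$ be a weak limit along a subsequence. Integrals of continuous functions of polynomial growth converge along this subsequence.

\begin{lemma}\label{lem:rest}
The measure $\pi$ is concentrated on $\{b=0\}=\{(x,\hat s(x)):x\in\cE\}$.
\end{lemma}

\begin{proof}
For $f\in C_c^2(\R^d\times\cS)$, It\^o's formula between revisions gives
\[
\Big|\int\cL_nf\,d\pi_n\Big|\leq2\|f\|_\infty(\E N_{T_n}+1)/T_n\to0.
\]
By \eqref{eq:gen}, $\int b\cdot\nabla_xf\,d\pi=0$. Let $\Psi_t$ be the flow of $\dot x=b(x,s)$, $\dot s=0$. Applying this identity to $f\circ\Psi_t$ shows that $\int f\circ\Psi_t\,d\pi$ is constant in $t$. Thus $\pi$ is invariant. By Assumption \ref{ass}(iv),
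\[
\int(|b|\wedge1)\,d\pi=\lim_{t\to\infty}\int(|b\circ\Psi_t|\wedge1)\,d\pi=0.\qedhere
\]
\end{proof}

We next construct two auxiliary functions. The first measures a perturbation in its most unstable direction. The second removes the attracting rest points.

\begin{lemma}\label{lem:weights}
Let $0<\eta<\min_i\delta_i$. There are smooth functions $\ell:\R^d\times\cS\to(0,1]^d$ and $\omega:\R^d\times\cS\to[0,1]$, both constant outside a compact set, such that $\sum_j\ell_j=1$ and $b\cdot\nabla_x\omega\leq0$ everywhere, and
\begin{equation}\label{eq:weights}
\omega\underline\kappa\geq\kappa^+-2\eta\quad\text{on }\{b=0\},\qquad\text{where }\ \underline\kappa:=\min_j\frac{(\ell^\top A)_j}{\ell_j}.
\end{equation}
\end{lemma}

\begin{proof}
Consider a point of the compact set $E_1:=\{b=0,\ \kappa\geq-\eta\}$, and let $I=\{i:s_i>0\}$. For $j\notin I$, the only nonzero entry in row $j$ of $A$ is the diagonal entry $-\delta_j<\kappa$. Hence $I$ is nonempty. The block $A_{II}$ has positive off-diagonal entries. By the Perron--Frobenius theorem, $\kappa$ is a simple eigenvalue of $A_{II}$, and so of $A$. Its left eigenvector $\ell^0$ can be taken positive on $I$. For $j\notin I$ we then have $\ell^0_j=\sum_{i\in I}\ell^0_iA_{ij}/(\kappa+\delta_j)>0$.

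Normalized to have sum one, $\ell^0$ is continuous on $E_1$. Extend the functions $\log\ell^0_j$ continuously with compact support, mollify them, exponentiate and normalize. A fine enough mollification gives $\ell$ with $\underline\kappa\geq\kappa-\eta$ on $E_1$.

Now let $(\xi,a)$ belong to the compact set $E_2:=\{b=0,\ \kappa\leq-\eta\}$. Since $A(\xi,a)$ is stable, $b(\cdot,a)$ has a strict local quadratic Lyapunov function $P$ centered at $\xi$. Choose $e>0$ and a neighborhood $O$ of $a$ so that
\[
\kappa<0\ \text{ on }\{P\leq2e\}\times O,\qquad b\cdot\nabla P<0\ \text{ on }\{e\leq P\leq2e\}\times O.
\]
Let $\psi$ be smooth and nonincreasing, equal to $1$ on $[0,e]$ and to $0$ on $[2e,\infty)$. Let $\chi$ be a smooth $[0,1]$-valued function supported in $O$ and equal to $1$ near $a$. The function $1-\chi(s)\psi(P(x))$ vanishes near $(\xi,a)$, equals $1$ wherever $\kappa\geq0$, and is nonincreasing along $b$. By compactness, a finite product $\omega$ of such functions vanishes on $E_2$. Inequality \eqref{eq:weights} now follows in each of the cases $\kappa\leq-\eta$, $-\eta<\kappa<0$ and $\kappa\geq0$.
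\end{proof}

Fix $\varepsilon\in(0,1/4)$, and set $\gamma:=n^{-1/2-\varepsilon}$ and $h:=(\log n)^2$. Divide time into \emph{blocks} by cutting at every revision and every multiple of $h$. The number $K_n$ of blocks starting before $T_n$ satisfies
\begin{equation}\label{eq:blocks}
\frac{\E K_n}{T_n}\leq r_n+\frac2n+\frac1h=\frac{2\theta+o(1)}{\log n}.
\end{equation}
On each block, let the shadow process $\tilde X$ start from the current value of $X$. It solves \eqref{eq:state} with the same bid and the same noises, and with an additional drift $\gamma$ in every coordinate. Put $D:=\tilde X-X$.

\begin{lemma}\label{lem:shadow}
We have $D\geq0$ coordinatewise, and $T_n^{-1}\E\int_0^{T_n}|D_t|\,dt\to0$.
\end{lemma}

\begin{proof}
Between Poisson points, $\dot D^i=\gamma-\delta_iD^i$. As long as $D\geq0$, monotonicity of $\lambda$ implies that every batch accepted by $X$ is accepted by $\tilde X$. Induction over the Poisson points gives $D\geq0$.

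Condition on the past at the start of a block, and reset time to zero. Continue both processes for the whole interval $[0,h]$ with the bid frozen. These continuations agree with the actual processes until the block ends. The continuation of $\tilde X$ is obtained from that of $X$ by replacing $W_t$ with $W_t+vt$, where $v_i=\gamma\sqrt n/\sigma_i$. Let $Z_t=\exp(v\cdot W_t-|v|^2t/2)$. The Cameron--Martin formula, the Cauchy--Schwarz inequality and Lemma \ref{lem:mom} give, for $t\leq h$,
\[
\E D^i_t=\E\big[(Z_t-1)(X^i_t-e^{-\delta_it}X^i_0)\big]\leq C\big(e^{|v|^2h}-1\big)^{1/2}\leq Cn^{-\varepsilon}\log n.
\]
Since $D\geq0$, this bounds $\E|D_t|$, uniformly in the starting state and the bid. Each block therefore contributes at most $Chn^{-\varepsilon}\log n$ in conditional expectation. Summing over the blocks and using \eqref{eq:blocks} proves the claim.
\end{proof}

We can now bound the instability that a given revision rate can sustain.

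\begin{theorem}\label{thm:upper}
Let Assumption \ref{ass} hold and $r_n\log n\to2\theta\in[0,\infty)$. Every limit measure $\pi$ as above satisfies $\int\kappa^+d\pi\leq\theta$. Consequently, $\limsup_nV_n(r_n)\leq\cV(\theta)$.
\end{theorem}

\begin{proof}
Take $\ell,\omega,\underline\kappa$ from Lemma \ref{lem:weights}, and let $K:=1+\|\underline\kappa\|_\infty$. For $D\geq0$ define
\[
u:=\ell(x,s)\cdot D+\frac\gamma K,\qquad\varphi(u):=\log\frac{u}{1+u},\qquad f(x,D,s):=\omega(x,s)\varphi(u).
\]
The coordinates of $\ell$ are bounded away from zero, so $|D|\leq Cu$. Furthermore,
\begin{equation}\label{eq:range}
-\log(1+K/\gamma)\leq f\leq0,\qquad\varphi'(u)=\frac1{u(1+u)},\qquad|\varphi''(u)|\leq u^{-2}.
\end{equation}
Within a block, $D$ has no Brownian part and never jumps together with $X$. The generator of $(X,D)$ is therefore $\cL_n+\mathcal G_n$, where $\cL_n$ acts on $x$ and $\mathcal G_n$ acts on $D$.

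The first two $x$-derivatives of $\varphi(u)$ are bounded, because $|D|\leq Cu$. Hence $\|D_x^2f\|_\infty\leq C\log n$. Both $b\cdot\nabla_x\omega$ and $\varphi$ are nonpositive, so \eqref{eq:gen} yields
\begin{equation}\label{eq:xpart}
\cL_nf\geq(b\cdot\nabla_x\omega)\varphi(u)-C|b|-\frac{C\log n}n\geq-C|b|-\frac{C\log n}n.
\end{equation}

The coordinate $D^i$ jumps by $y/n$, with $y\sim\nu_i$, at rate $ns_i(\lambda_i(x+D)-\lambda_i(x))\leq Cn|D|$. Including these jumps, the mean drift of $D$ is
\[
\gamma{\bf1}+b(x+D,s)-b(x,s)=\gamma{\bf1}+AD+O(|D|^2),\qquad{\bf1}=(1,\dots,1)^\top.
\]
Jumps of $D$ only increase $u$. By \eqref{eq:range}, their second-order contribution to $\mathcal G_nf$ is at most $C|D|/(nu^2)\leq C/(n\gamma)$ in absolute value. Since $D\geq0$ and $\ell\cdot{\bf1}=1$, we also have
\[
\ell\cdot(\gamma{\bf1}+AD)\geq\gamma+\underline\kappa\,\ell\cdot D\geq\underline\kappa u.
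\]
It follows that
\begin{equation}\label{eq:Dpart}
\mathcal G_nf\geq\frac{\omega\underline\kappa}{1+u}-C|D|-\frac C{n\gamma}\geq\omega\underline\kappa-C|D|-\gamma-\frac C{n\gamma}.
\end{equation}

Apply It\^o's formula on each block and sum up to time $T_n$. For fixed $n$, the function $f$, its $x$-gradient and the jump rates are bounded, so the martingale terms have mean zero. By \eqref{eq:range}, $f$ increases by at most $\log(1+K/\gamma)$ over a block. Combining \eqref{eq:xpart} and \eqref{eq:Dpart}, we obtain
\[
\int\omega\underline\kappa\,d\pi_n\leq\frac{\E K_n}{T_n}\log\Big(1+\frac K\gamma\Big)+C\int|b|\,d\pi_n+\frac C{T_n}\E\int_0^{T_n}|D_t|\,dt+o(1).
\]
By \eqref{eq:blocks}, the first term on the right is at most $(1+2\varepsilon)\theta+o(1)$. The next two vanish along the subsequence by Lemmas \ref{lem:rest} and \ref{lem:shadow}. Thus \eqref{eq:weights} gives $\int\kappa^+d\pi\leq(1+2\varepsilon)\theta+2\eta$. Now let $\varepsilon,\eta\downarrow0$.

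For the last assertion, choose policies within $1/n$ of $V_n(r_n)$ and a subsequence attaining the upper limit. The $x$-marginal of a limit measure $\pi$ is feasible in \eqref{eq:static}, and $F=\Pi$ holds $\pi$-almost everywhere. The claim follows from \eqref{eq:horizon}.
\end{proof}

\section{Optimal Repricing and the Profit Frontier}\label{sec:frontier}

This section shows that the bound is attained when $\theta>0$. We first move the stock to a target, and then hold it there.

\begin{lemma}\label{lem:steer}
Let $x^\circ\in\cE^\circ$, $\eta>0$, and let $B\subset\R^d$ be compact. There is a deterministic step function $s:[0,t_0]\to\cS$, independent of $n$, such that $\mathbb P(|X_{t_0}-x^\circ|>\eta)\leq C/n$ for every initial state in $B$.
\end{lemma}

\begin{proof}
Consider first $\dot x=b(x,s_t)$ with initial state $0$. Under the bid $\bar s$ the solution enters $\cE^\circ$ immediately. This set is open and connected, so a $C^1$ path inside it leads on to $x^\circ$. If the path is traversed slowly, the required controls $s_i=(\dot x_i+\delta_ix_i)/\lambda_i(x)$ lie in $(0,\bar s_i)$.

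By Gronwall's inequality, a step approximation of this control takes a neighborhood of $0$ to within $\eta/2$ of $x^\circ$. Precede it by a period with $s=0$, long enough to take $B$ into that neighborhood. The martingale part of \eqref{eq:state} has second moment $O(1/n)$ on a fixed interval. Another use of Gronwall's inequality gives $\E|X_{t_0}-x_{t_0}|^2\leq C/n$, and Chebyshev's inequality concludes the proof.
\end{proof}

\begin{lemma}\label{lem:hold}
Let $x^\circ\in\cE^\circ$ and $\alpha>\kappa^+(x^\circ)$. There are $a_0\in(0,1)$, $C_0\geq1$ and a quadratic form $P\geq|\cdot|^2$ with the following property. If $|\xi-x^\circ|\leq a_0$, then $\xi\in\cE^\circ$, and $U(x):=nP(x-\xi)+C_0$ satisfies
\begin{equation}\label{eq:hold}
\cL_nU(x,\hat s(\xi))\leq2\alpha U(x)\qquad\text{for }|x-\xi|\leq a_0.
\end{equation}
In particular, if $X_0=\xi$ and the bid is $\hat s(\xi)$, then
\begin{equation}\label{eq:exit}
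\mathbb P\Big(\sup_{t\leq T}|X_t-\xi|>a\Big)\leq\frac{C_0e^{2\alpha T}}{na^2},\qquad0<a\leq a_0.
\end{equation}
\end{lemma}

\begin{proof}
Let $A^\circ=A(x^\circ,\hat s(x^\circ))$. The matrix $A^\circ-\alpha\,\mathrm{Id}$ is stable. Lyapunov's equation gives a form $P\geq|\cdot|^2$ with $\nabla P(w)\cdot A^\circ w\leq2\alpha P(w)-|w|^2$. In the stated range, $b(x,\hat s(\xi))=A^\circ(x-\xi)+O(a_0|x-\xi|)$. For small $a_0$ and large $C_0$, \eqref{eq:gen} implies \eqref{eq:hold}. The process $e^{-2\alpha t}U(X_t)$, stopped when $|X_t-\xi|\geq a$, is then a nonnegative supermartingale. This gives \eqref{eq:exit}.
\end{proof}

These lemmas lead to the main result of the paper.

\begin{theorem}[Profit frontier]\label{thm:main}
Let Assumption \ref{ass} hold and $r_n\log n\to2\theta\in(0,\infty)$. Then
\[
\lim_{n\to\infty}V_n(r_n)=\cV(\theta).
\]
The limit is approached by policies whose revision dates are fixed in advance and which alternate between at most two target stocks.
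\end{theorem}

\begin{proof}
By Theorem \ref{thm:upper}, it remains to construct the policies. Fix $\varepsilon>0$. The concave function $\cV$ is continuous at $\theta$. Take a two-atom optimizer for a slightly smaller budget, and move its atoms slightly into $\cE^\circ$. This gives points $x^1,x^2\in\cE^\circ$, probability weights $w_1,w_2$, and numbers $\alpha_j'>\alpha_j>\kappa^+(x^j)$ such that
\[
\sum_jw_j\alpha_j'<\theta,\qquad\sum_jw_j\Pi(x^j)\geq\cV(\theta)-\varepsilon.
\]
Apply Lemma \ref{lem:hold} to each pair $(x^j,\alpha_j)$. Choose $\eta$ below both radii $a_0$, and so small that $F(x,\hat s(\xi))\geq\Pi(x^j)-\varepsilon$ whenever $x$ and $\xi$ are within $\eta$ of $x^j$. By Lemma \ref{lem:mom}, there is a compact set $B$ with $\mathbb P(X_t\notin B)\leq C/n$ for every $t$ and every policy.

Recall that $h=(\log n)^2$. The policy repeats a cycle in which it does the following for $j=1,2$.
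\begin{itemize}
\item It runs the control of Lemma \ref{lem:steer} for the set $B$, the target $x^j$ and the accuracy $\eta/2$.
\item It then holds for time $w_jh$. At the start of this phase, and every $t_j:=\log n/(2\alpha_j')$ time units during it, it observes the stock $\xi$ and posts $\hat s(\xi)$. If $\xi\notin\cE$, it posts zero.
\end{itemize}
A cycle has length $h+O(1)$ and contains $2\log n\sum_jw_j\alpha_j'+O(1)$ revisions. The revision rate is therefore below $r_n$ for large $n$.

Each holding phase starts within $\eta/2$ of its target with probability $1-O(1/n)$. Choose $e>0$ with $\alpha_j/\alpha_j'\leq1-3e$ for $j=1,2$. Consider a review period starting within $\eta$ of the target. By \eqref{eq:exit}, the stock moves by more than $n^{-e}$ during this period with probability at most $Cn^{-e}$. A phase contains $O(\log n)$ periods. Hence the stock stays within $\eta$ of the target throughout the phase with probability $1-o(1)$, uniformly over all cycles.

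By Lemma \ref{lem:mom}, $\E F(X_t,s_t)^2\leq C$. Thus $\E F(X_t,s_t)\geq\Pi(x^j)-\varepsilon-o(1)$ at all times in a holding phase for $x^j$. Steering takes a fraction $O(1/h)$ of the time. We conclude that $\bar J_n(s)\geq\cV(\theta)-2\varepsilon-o(1)$.
\end{proof}

\begin{remark}
Suppose that $\lambda^{\rm c},g,\mu^{\rm c},\Phi$ are continuous with polynomial growth. Then the limit is the same if the selling price may also change only at revisions. In each holding phase, post a selling price that is $\varepsilon$-optimal at the target, and apply the same argument.
\end{remark}

\begin{corollary}[Cost per revision]\label{cor:menu}
Let Assumption \ref{ass} hold, and let each revision cost $\frac\beta2n\log n$, where $\beta>0$. The optimal net profit per unit of market size satisfies
\[
\lim_{n\to\infty}\ \sup_{r\geq0}\Big\{V_n(r)-\frac\beta2r\log n\Big\}=\max_{x\in\cE}\{\Pi(x)-\beta\kappa^+(x)\}.
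\]
\end{corollary}

\begin{proof}
The values $V_n(r)$ are uniformly bounded, so $r\log n$ is bounded along nearly optimal rates. Theorem \ref{thm:upper} bounds the upper limit by $\sup_{\theta\geq0}\{\cV(\theta)-\beta\theta\}$. Theorem \ref{thm:main} bounds the lower limit by the same supremum over $\theta>0$. The two agree because $\cV$ is nondecreasing. By \eqref{eq:static}, they equal the stated maximum.
\end{proof}

\begin{corollary}[Critical frequency]\label{cor:crit}
Let Assumption \ref{ass} hold with $d=1$ and $\Gamma$ convex. Then $V_n(\infty)\to\max_\cE\Pi$. Let $\kappa_*$ be the least value of $\kappa$ among the maximizers of $\Pi$. If $\kappa_*>0$, then
\[
V_n(\infty)-V_n(r_n)\to0\quad\Longleftrightarrow\quad\liminf_{n\to\infty}r_n\log n\geq2\kappa_*.
\]
\end{corollary}

\begin{proof}
Form a limit measure $\pi$ as in Section \ref{sec:upper}, now from nearly optimal policies in $\mathcal U$. Test functions of $x$ alone still give $\int bf'\,d\pi=0$. The $x$-marginal of the finite signed measure $b\,d\pi$ thus has zero distributional derivative, so it vanishes. Hence the conditional mean of $s$ given $x$ is $\hat s(x)$, and $x\in\cE$ almost surely. Jensen's inequality gives $\int F\,d\pi\leq\max_\cE\Pi$. Theorem \ref{thm:main} with large $\theta$ gives the matching lower bound.

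Finally, $\cV(\theta)=\max_\cE\Pi$ exactly when $\theta\geq\kappa_*$. The equivalence follows from Theorems \ref{thm:upper} and \ref{thm:main} along subsequences, since $V_n$ is nondecreasing.
\end{proof}

For $d\geq2$ we do not claim that steady states are optimal when revisions are unrestricted. For $\theta=0$, which includes fixed bids, we claim only the upper bound of Theorem \ref{thm:upper}.

\section{Discounted Problem with Finitely Many Revisions}\label{sec:disc}

We now take $d=1$ and a fixed discount rate $\rho>0$. By Assumption \ref{ass}(iii), $\cE=[0,\bar x]$ and $\cE^\circ=(0,\bar x)$ for some $\bar x>0$. The relevant steady-state criterion is
\[
\Pi_\rho(x):=\Pi(x)-\rho\int_0^x\Gamma'(\hat s(y))\,dy,\qquad x\in\cE.
\]

\begin{assumption}\label{ass2}
The function $\Gamma$ is $C^2$ on $\cS$, with $\Gamma''>0$. The function $\Pi_\rho$ has a unique maximizer $x^*$, which lies in $\cE^\circ$. It is $C^2$ near $x^*$, and $\Pi_\rho''(x^*)<0$. The initial stock is $X_0=x^*$.
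\end{assumption}

The condition on $\Gamma$ holds for uniform and exponential privacy losses. Write $s^*=\hat s(x^*)$ and $\kappa=\kappa(x^*)$. The total discounted profit and its optimal value are
\[
J_n(s):=n\,\E\int_0^\infty e^{-\rho t}F(X_t,s_t)\,dt,\qquad J_n^*:=\sup_{s\in\mathcal U}J_n(s).
\]
Let $\Delta_n(k)$ be the infimum of $J_n^*-J_n(s)$ over policies with at most $k$ revisions after the initial bid. We first compare this loss with a quadratic cost. Put
\[
Q(x,s):=\min\{1,(x-x^*)^2\}+(s-s^*)^2,\qquad\cQ_n(s):=n\,\E\int_0^\infty e^{-\rho t}Q(X_t,s_t)\,dt.
\]

\begin{lemma}\label{lem:loss}
Let Assumptions \ref{ass} and \ref{ass2} hold. For large $n$ and every $s\in\mathcal U$,
\[
c\,\cQ_n(s)-C\leq J_n^*-J_n(s)\leq C\cQ_n(s)+C.
\]
\end{lemma}

\begin{proof}
Choose $S\in C^2_c(\R)$ with $S(x^*)=0$ and $S'=\Gamma'\circ\hat s$ on $\cE$. Set $H:=\Pi(x^*)-F-S'b+\rho S$. It\^o's formula and \eqref{eq:gen} give
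\begin{equation}\label{eq:identity}
\frac{n\Pi(x^*)}\rho-J_n(s)=n\,\E\int_0^\infty e^{-\rho t}H(X_t,s_t)\,dt+O(1).
\end{equation}
For $x\in\cE$ we have $b=\lambda(x)(s-\hat s)$, where $\hat s=\hat s(x)$. Therefore
\[
H(x,s)=\Pi_\rho(x^*)-\Pi_\rho(x)+\lambda(x)\big[\Gamma(s)-\Gamma(\hat s)-\Gamma'(\hat s)(s-\hat s)\big].
\]
This is comparable to $(x-x^*)^2+(s-\hat s(x))^2$, and hence to $Q$. By continuity, $cQ\leq H\leq CQ$ persists for $x$ in a neighborhood $O$ of $\cE$.

Choose $m\geq3$ with $|H|\leq C(1+|x|^m)$, and let $\psi(x)=\operatorname{dist}(x,\cE)^m$. Outside $\cE$ the drift points strictly toward $\cE$ under every bid, and it grows linearly. For large $n$, Taylor's formula thus gives
\[
\cL_n\psi\leq-c(1+|x|^m){\bf1}_{\{x\notin O\}}+C/n.
\]
Since $\psi(x^*)=0$, we have $\E\int_0^\infty e^{-\rho t}\cL_n\psi\,dt=\rho\,\E\int_0^\infty e^{-\rho t}\psi\,dt\geq0$. Hence states outside $O$ contribute $O(1)$ to both \eqref{eq:identity} and $\cQ_n$. This proves the lemma with $n\Pi(x^*)/\rho$ in place of $J_n^*$.

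It remains to find one policy with bounded $\cQ_n$, for then $J_n^*=n\Pi(x^*)/\rho+O(1)$. Use the feedback $s(x)=\min\{\bar s,\delta x^*/\lambda(x)\}$, an analogue of the insulating tariff of \cite{W10}. Its drift is $\min\{b(x,\bar s),\delta(x^*-x)\}$, and $b(x,\bar s)\geq c(1+|x|)$ for $x\leq x^*$. It follows that $\cL_n(x-x^*)^2\leq-c(x-x^*)^2+C/n$, so $\E(X_t-x^*)^2\leq C/n$. Finally, $|s(x)-s^*|\leq C|x-x^*|$.
\end{proof}

The next lemma bounds the cost of any frozen bid, even when that cost is truncated.

\begin{lemma}\label{lem:frozen}
Let Assumptions \ref{ass} and \ref{ass2} hold, with $\kappa>\rho/2$, and let $\rho/(2\kappa)<\zeta<1$. There is $\eta\in(0,1)$ such that, for large $n$, every initial stock, every constant bid $s$ and every $M\in[1,\eta^2n]$,
\[
\E\int_0^\infty e^{-\rho t}\min\{nQ(X_t,s),M\}\,dt\geq cM^{1-\zeta}.
\]
\end{lemma}

\begin{proof}
If $|s-s^*|>\eta$, then $nQ\geq M$ and the claim is clear. Otherwise, for small $\eta$, the implicit function theorem gives a zero $\xi$ of $b(\cdot,s)$ with $|\xi-x^*|\leq C|s-s^*|$. Put $w=\sqrt n(x-\xi)$ and $v(x,s)=\sigma^2+s\lambda(x)\int y^2\nu(dy)$. For a smooth function $f$ of $w$,
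\[
\cL_nf=\sqrt n\,bf'(w)+\tfrac12vf''(w)+O(n^{-1/2}\|f'''\|_\infty).
\]
We have $|\sqrt n\,b|\leq C|w|$ everywhere. On $\{w^2\leq M\}$ we have $\sqrt n\,b=(\kappa+O(\eta))w$ and $v=v^*+O(\eta)$, where $v^*=v(x^*,s^*)$.

Let $G$ be a centered Gaussian variable of variance $v^*/(2\kappa)$, and set $\phi(w)=\E|w+G|^{2\zeta}$. Scaling and the heat equation give
\[
\kappa w\phi'+\tfrac12v^*\phi''=2\zeta\kappa\phi.
\]
Also $\phi_0:=\min\phi>0$, and $|\phi^{(j)}(w)|\leq C(1+|w|)^{2\zeta-j}$ for $0\leq j\leq3$. Take a smooth $[0,1]$-valued cutoff $\chi$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Define
\[
f(w)=\phi_0+(\phi(w)-\phi_0)\chi(w/\sqrt M).
\]
Then $f\geq\phi_0$ and $f+|wf'|\leq CM^\zeta$, while $f''$ and $f'''$ are bounded uniformly in $M$.

On $\{w^2<M\}$, for small $\eta$ and large $n$,
\[
(\cL_n-\rho)f\geq(2\zeta\kappa-\rho-C\eta-Cn^{-1/2})\phi\geq0.
\]
Elsewhere, $(\cL_n-\rho)f\geq-CM^\zeta$. Writing $w_t=\sqrt n(X_t-\xi)$, It\^o's formula yields
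\[
\phi_0\leq f(w_0)=\E\int_0^\infty e^{-\rho t}(\rho-\cL_n)f\,dt\leq CM^\zeta\,\E\int_0^\infty e^{-\rho t}{\bf1}_{\{w_t^2\geq M\}}\,dt.
\]
If $w^2\geq M$, then $|x-x^*|+C|s-s^*|\geq\sqrt{M/n}$, and so $nQ\geq cM$. This proves the lemma.
\end{proof}

\begin{theorem}[Value of $k$ revisions]\label{thm:disc}
Let $d=1$, and let Assumptions \ref{ass} and \ref{ass2} hold. If $\kappa<\rho/2$, then $\Delta_n(0)=O(1)$. If $\kappa>\rho/2$, then for every fixed integer $k\geq0$,
\[
\lim_{n\to\infty}\frac{\log\Delta_n(k)}{\log n}=\Big(1-\frac\rho{2\kappa}\Big)^{k+1}.
\]
\end{theorem}

\begin{proof}
By Lemma \ref{lem:loss}, it suffices to estimate $\cQ_n$.

\emph{Step 1: lower bound.} Suppose $\kappa>\rho/2$, and fix $\zeta\in(\rho/(2\kappa),1)$. We claim that there are constants $c_j>0$ with the following property for large $n$. From any finite stopping time, a policy that posts a bid and then makes at most $j$ revisions has conditional discounted cost at least $G_j:=c_jn^{(1-\zeta)^{j+1}}$.

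For $j=0$ this is Lemma \ref{lem:frozen} with $M=\eta^2n$. For $j\geq1$, reset time to zero. Let $a$ be the posted bid, $\tau$ the next revision, and $X^a$ the process that keeps $a$ forever. Set $M=\min\{\rho G_{j-1},\eta^2n\}$. By induction the cost is at least
\[
\E\Big[\int_0^\tau e^{-\rho t}nQ(X^a_t,a)\,dt+e^{-\rho\tau}G_{j-1}\Big]\geq\E\int_0^\infty e^{-\rho t}\min\{nQ(X^a_t,a),M\}\,dt\geq cM^{1-\zeta}.
\]
This proves the claim. Letting $\zeta\downarrow\rho/(2\kappa)$ gives the lower bound.

\emph{Step 2: one stage.} Let $\zeta\in(0,1]$ satisfy $2\zeta\kappa^+<\rho$. Choose $\alpha>\kappa^+$ with $2\zeta\alpha<\rho$, and apply Lemma \ref{lem:hold} at $x^*$. Start from a point $\xi$ with $|\xi-x^*|\leq a_0$, under the bid $\hat s(\xi)$. For $1\leq M\leq a_0^2n$, let $\tau$ be the first time that $n(X_t-\xi)^2\geq M$. Before $\tau$, concavity and \eqref{eq:hold} give $\cL_nU^\zeta\leq2\zeta\alpha U^\zeta$. Hence
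\[
M^\zeta\,\E e^{-\rho\tau}+(\rho-2\zeta\alpha)\,\E\int_0^\tau e^{-\rho t}U(X_t)^\zeta\,dt\leq C_0^\zeta.
\]
Since $n(X_t-\xi)^2\leq M^{1-\zeta}U(X_t)^\zeta$ for $t<\tau$, we obtain
\begin{equation}\label{eq:stage}
\E e^{-\rho\tau}\leq CM^{-\zeta},\qquad\E\int_0^\tau e^{-\rho t}n(X_t-\xi)^2\,dt\leq CM^{1-\zeta}.
\end{equation}
If $\kappa<\rho/2$, take $\zeta=1$, $\xi=x^*$ and $M=a_0^2n$. As $Q\leq2$, the fixed bid $s^*$ has $\cQ_n\leq C+Cn\,\E e^{-\rho\tau}\leq C$.

\emph{Step 3: upper bound.} Suppose $\kappa>\rho/2$, and fix $0<\zeta<\rho/(2\kappa)$. Define
\[
M_j:=(a_0^2n)^{(1-\zeta)^{k-j}},\quad-1\leq j\leq k,\qquad\text{so that }M_j^{1-\zeta}=M_{j-1}.
\]
The policy has stages $j=0,\dots,k$. Stage $j$ starts at the current stock $\xi_j$, posts $\hat s(\xi_j)$, and ends when $n(X_t-\xi_j)^2\geq M_j$. The last bid is kept forever. No revision is made from the first time $\varsigma$ at which a batch larger than $\sqrt n$ is bought. By the fourth moment of $\nu$, the cost after $\varsigma$ is at most
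\[
Cn\,\E e^{-\rho\varsigma}\leq Cn^2\nu((\sqrt n,\infty))\leq C.
\]

Before $\varsigma$, overshoots are at most $n^{-1/2}$. A stage $j\leq k$ that starts before $\varsigma$ therefore has $n(\xi_j-x^*)^2\leq CM_{j-1}=o(n)$, and Step 2 applies to it. During this stage, $nQ\leq C(n(X_t-\xi_j)^2+M_{j-1})$. By \eqref{eq:stage}, its expected cost, discounted to its start, is at most $CM_{j-1}$.

On the event that stage $j$ starts before $\varsigma$, the discount factor at its start has expectation at most
\[
C\prod_{i=0}^{j-1}M_i^{-\zeta}=C\prod_{i=0}^{j-1}\frac{M_{i-1}}{M_i}=C\frac{M_{-1}}{M_{j-1}}.
\]
Thus each stage contributes at most $CM_{-1}$. In the same way, the time between the end of stage $k$ and $\varsigma$ contributes at most $CnM_{-1}/M_k\leq CM_{-1}$. Hence $\cQ_n\leq Cn^{(1-\zeta)^{k+1}}$. Letting $\zeta\uparrow\rho/(2\kappa)$ completes the proof.
\end{proof}

\section{An Explicit Example}\label{sec:example}

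Take $d=1$, $\delta=1$, and privacy losses uniform on $[0,1]$ with $\bar p=1$, so that $\Gamma(s)=s^2$. Let revenue be linear and storage cost quadratic, with $R(x)=4x^+-x^2$. Let $\lambda(x)=e^x$ on $[0,4]$. Extend $\lambda$ to a positive nondecreasing $C^2$ function that is constant on each side of $[-1,5]$. Assumption \ref{ass} then holds for every $\sigma>0$ and every batch law with mean one and all moments finite. On $[0,4]$,
\[
\kappa(x)=x-1,\qquad\Pi(x)=4x-x^2-x^2e^{-x},\qquad\Pi'(x)=(2-x)(2-xe^{-x}).
\]
The function $\Pi$ is concave on $[0,4]$ and negative beyond $4$. Its unique maximizer is $x^*=2$, which is a tipping point with $\kappa=1$.

Every sustainable stock can be replaced by one in $[1,2]$ with no less profit and no more instability. Jensen's inequality on this interval gives
\[
\cV(\theta)=\Pi\big(1+\min\{\theta,1\}\big).
\]
Unrestricted pricing earns $4-4e^{-2}\approx3.46$ per unit of market size in the limit. By Corollary \ref{cor:crit}, this value is attained exactly when $\liminf_nr_n\log n\geq2$. Policies with $o(1/\log n)$ revisions per unit time, including all fixed bids, earn at most $3-e^{-1}\approx2.63$ in the limit. They give up more than $23\%$ of the profit.

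Between these extremes, the platform should deliberately operate the smaller and less unstable database $1+\theta$. Under the revision cost of Corollary \ref{cor:menu}, its target solves $\Pi'(x)=\beta$ when $\beta<2-e^{-1}$. For larger $\beta$ the target is $x=1$, where provider arrivals have unit elasticity.

\end{document}
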